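\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\x}{w_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{Distributed Stochastic Optimization via Smoothed SVRG:\\ Near-Optimal Communication for Every Modulus of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-scale training needs stochastic optimization methods that use many machines and synchronize them rarely. Cutkosky and Busa-Fekete showed that, for smooth convex losses and $N$ samples, up to $\sqrt N$ machines give a linear speedup with constant memory, logarithmically many rounds and no tuning. We extend their theorem to any number of machines, any number of rounds and any modulus of continuity of the gradients, and we prove a lower bound that matches up to logarithmic factors. The algorithm uses constant memory and is not told the modulus. For $\nu$-H\"older gradients, the error caused by having only $R$ rounds decays as $R^{-2\nu(1+\nu)/(1+3\nu)}$, whereas accelerated variance reduction gives $R^{-\nu}$. The gain comes from querying each sample many times in order to smooth it. We prove that this is necessary, and we determine the optimal error for every limit on the number of queries per sample.
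\end{abstract}

\section{Setup}\label{sec:setup}
Our subject is the stochastic convex program
\[
\min_{w\in W}F(w):=\E_{f\sim\D}[f(w)],
\]
where $W\subset\R^d$ is compact and convex with Euclidean diameter at most $D$, and $\D$ can be accessed only through i.i.d.\ samples. Each sample $f$ is convex and differentiable on $\R^d$, has $\|\nabla f\|\le G$ on $W$, and satisfies
\begin{equation}\label{eq:modulus}
\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y\in\R^d.
\end{equation}
The \emph{modulus} $\omega$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. In particular $\omega(t)/t$ is nonincreasing, which we use throughout. Smooth losses have $\omega(t)=Lt$. The regression loss $|\ip wx-y|^{1+\nu}$ with bounded features has the H\"older modulus $\omega(t)=Lt^\nu$. We fix a minimizer $\x$ and write $\Delta(w)=F(w)-F(\x)$.

There are $m$ workers and a driver. A \emph{query} evaluates one sample and its gradient at one point of $W$. In a \emph{round}, the driver sends messages to the workers, who make queries in isolation and then report back. The driver can make its own queries between rounds, and before and after them. \emph{Time} counts the queries of the driver plus those of the busiest worker in each round. \emph{Space} counts the samples and vectors held by a machine. We put $N=mn$, so a linear speedup means error $\tilde O(1/\sqrt N)$ in time $\tilde O(n)$. Tildes hide powers of $\log(2N)$.

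Cutkosky and Busa-Fekete \cite[Theorem 2]{cb} obtain a linear speedup in $O(1)$ space and $\tilde O(1)$ rounds, without knowing $L$, provided that $\omega(t)=Lt$ and $m<\sqrt N$. We remove both provisos. Suppose that we have time $n$ and $R\le n$ rounds, and that no sample may be queried more than $Q\in\{1,2,\dots,\infty\}$ times. Set $K=\min\{Q,n/R\}$ and
\begin{equation}\label{eq:rate}
\begin{gathered}
\err_1(k)=D\sqrt{\frac{k}{nR}}\;\omega\!\left(D\sqrt{\frac{k}{nR}}\right),\qquad
\err_2(k)=\frac{D}{\sqrt n}\;\omega\!\left(\frac{D}{kR\sqrt n}\right),\\
\err=\min_{1\le k\le K}\{\err_1(k)+\err_2(k)\}.
\end{gathered}
\end{equation}
We show that the optimal error is $GD/\sqrt N+\err$, up to logarithmic factors in the error and the budgets. A single constant-space algorithm attains it without knowing $\omega$ or $G$. For $\omega(t)=Lt^\nu$ with $L$ and $D$ fixed,
\begin{equation}\label{eq:holder}
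\err\asymp n^{-\frac{1+\nu}2}\Big(R^{-\frac{2\nu(1+\nu)}{1+3\nu}}+(QR)^{-\nu}+n^{-\nu}\Big).
\end{equation}
The first exponent of $R$ is larger in magnitude than $\nu$ whenever $0<\nu<1$. So every method that evaluates each sample at just two points, as the streaming forms of SVRG do, is polynomially suboptimal for these losses.

\section{Prior Work}\label{sec:prior}
Minibatch SGD \cite{dekel} and its accelerated version \cite{cotter} need polynomially many rounds, even for smooth losses. Variance reduction \cite{svrg,frostig} avoids this by spending most of the data on a few batch gradients \cite{lee,wang,cb}. Local MixVR \cite{dahan} is a recent alternative that uses $O(m)$ rounds.

On the side of lower bounds, Woodworth et al.\ \cite{graph} studied Lipschitz, smooth samples that can be queried repeatedly. Their lower bound depends on the time but not on the number of rounds, and they left the resulting gap open. The minimax rate was later found for a generic bounded-variance oracle \cite{minmax}, but the hard oracle there is not the gradient of a smooth convex sample. For smooth samples with a common minimizer, Novoselov et al.\ \cite{novoselov} identify the communication term as $LD^2/(nR)$ up to logarithms, using an algorithm that stores batches. This agrees with \eqref{eq:holder} at $\nu=1$. Our main contribution concerns the other moduli.

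For H\"older gradients the closest result is UniFastSvrg of Rodomanov, Jiang and Stich \cite[Theorem 6.3]{rodomanov}. With $\tilde O(R)$ \emph{exact} gradients of $F$ and epochs of length $n/R$, their bound gives error $n^{-(1+\nu)/2}R^{-\nu}$. We know of no better guarantee. The available lower bounds \cite{guzman,graph,diakonikolas} give $n^{-(1+3\nu)/2}$, regardless of $R$. Table~\ref{tab} compares these rates.

\begin{table}[t]
\centering
\caption{Error in excess of $1/\sqrt N$ with time $\tilde O(n)$ and $\tilde O(R)$ rounds. Logarithms and problem constants are omitted.}\label{tab}
\smallskip
\begin{tabular}{l|l|l}
\toprule
Result & Requires & Error\\
\midrule
SVRG OL \cite{cb} & $\nu=1$ & $n^{-1}$\\
Batch envelopes \cite{novoselov} & $\nu=1$, common minimizer & $(nR)^{-1}$\\
UniFastSvrg \cite{rodomanov} & exact $\nabla F$ & $n^{-(1+\nu)/2}R^{-\nu}$\\
Earlier lower bound \cite{graph} & & $n^{-(1+3\nu)/2}$\\
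\textbf{Here, upper and lower} & & $n^{-(1+\nu)/2}R^{-\frac{2\nu(1+\nu)}{1+3\nu}}+n^{-(1+3\nu)/2}$\\
\bottomrule
\end{tabular}
\end{table}

We borrow several tools. Individual losses are replaced by Moreau envelopes in \cite{ws16,graph}, given a prox oracle, and an envelope is approximated by first-order steps in \cite{mopes}. Our treatment of inexact gradients follows \cite{dgn,universal}. Multilevel Monte Carlo \cite{giles} was applied to prox points in \cite{asi}. Momentum toward the anchor comes from \cite{katyusha}, with analyses close to ours in \cite{joulani,rodomanov}. We supply hints to a black-box learner in the spirit of \cite{combining}, and control batch noise with a proximal term as in \cite{wang}. The lower bounds build on hidden chains and local smoothing \cite{nemirovski,guzman,ws16}. The new ingredients are the balance that produces \eqref{eq:rate}, and the hard instances that show this balance cannot be improved.

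Section~\ref{sec:overview} explains the plan. Section~\ref{sec:smooth} treats one sample, Section~\ref{sec:stage} gives the distributed procedure, and Section~\ref{sec:complexity} states the final upper and lower bounds. The longer proofs are in the appendix.

\section{Overview of Approach}\label{sec:overview}
At any scale $t$, a function with modulus $\omega$ obeys the inequalities for smoothness $\omega(t)/t$ up to an additive error of order $t\omega(t)$. One can therefore run accelerated SVRG on it unchanged. However, momentum over $R$ epochs multiplies such errors by $R$, and the result is $\err_2(1)$.

We instead replace each sample by a surrogate that is exactly smooth, so that the approximation error is paid only once. A gradient of the surrogate is computed from about $k$ queries to the sample. The error of this computation is still multiplied by $R$, but it shrinks with $k$ and contributes $\err_2(k)$. In exchange, an epoch has time for only $n/(Rk)$ samples, which costs $\err_1(k)$. The argument has four parts:
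\begin{enumerate}
\item Subtract from each sample its tangent plane at an anchor, and then take a Moreau envelope. The bias of the surrogate decreases as the anchor improves (Section~\ref{sec:smooth}).
\item Estimate batch gradients of the surrogate using many cheap evaluations and few expensive ones, so that the statistical error does not grow with $k$ (Section~\ref{sec:smooth}).
\item Show that $R$ accelerated epochs contract the suboptimality of the anchor, and repeat logarithmically many times (Sections~\ref{sec:stage} and~\ref{sec:complexity}).
\item Build losses that are hard at two scales at once. At the coarse scale, progress requires many different samples. At the fine scale, each of these samples takes $k$ queries to become useful (Appendix~\ref{app:lower}).
\end{enumerate}

\section{Smoothing a Single Sample}\label{sec:smooth}
Let $B_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. We start from a version of the usual variance-reduction inequality for a general modulus (compare \cite{svrg,rodomanov}).

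\begin{lemma}\label{lem:var}
For all $x,y$ and $t>0$, $\ \|\nabla f(x)-\nabla f(y)\|^2\le \frac{4\omega(t)}{t}\big(B_f(x,y)+t\omega(t)\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:var}. Now fix an anchor $v\in W$ and $\mu>0$, and define
\[
\psi_f(w)=B_f(w,v),\qquad \psi_f^\mu(w)=\min_{y\in W}\Big\{\psi_f(y)+\frac\mu2\|y-w\|^2\Big\}.
\]
Being a Moreau envelope, $\psi^\mu_f$ is convex and $\mu$-smooth on $\R^d$.

\begin{proposition}\label{prop:bias}
Let $\epsilon\ge t\omega(t)$ and $\mu=32\epsilon/t^2$. For $w\in W$, the bias $\rho(w)=\E[\psi_f(w)-\psi_f^\mu(w)]$ satisfies
\[
0\le\rho(w)\le\tfrac18\big(\Delta(w)+\Delta(v)+2\epsilon\big).
\]
\end{proposition}
\begin{proof}
Taking $y=w$ gives $\psi_f^\mu(w)\le\psi_f(w)$. Bounding $\psi_f$ below by its tangent plane at $w$ gives $\psi^\mu_f(w)\ge\psi_f(w)-\|\nabla f(w)-\nabla f(v)\|^2/(2\mu)$. Optimality of $\x$ implies $\E B_f(w,\x)\le\Delta(w)$, so by Lemma~\ref{lem:var},
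\[
\E\|\nabla f(w)-\nabla f(\x)\|^2\le\tfrac\mu8(\Delta(w)+\epsilon).
\]
The same holds for $v$. Combine the two using $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$.
\end{proof}

We call $g$ a \emph{$\delta$-subgradient} of $\varphi$ at $x$ if $\varphi(w)\ge\varphi(x)+\ip g{w-x}-\delta$ for all $w\in\R^d$. Algorithm~\ref{alg:inner} computes one for $\psi_f^\mu$. Here $\Pi_W$ is the projection onto $W$.

\begin{algorithm}[H]
\caption{The smoothed gradient $g_{f,k}(x)$, for $x\in W$ and $2\le k\le N$}\label{alg:inner}
\begin{algorithmic}[1]
\State $u\gets x$,\quad $p\gets\nabla\psi_f(x)$,\quad $z\gets\Pi_W(x-p/\mu)$.
\For{$\lceil k\ln(2N)\rceil$ iterations}
\State $y\gets(1-\frac1k)u+\frac1kz$,\quad then $p\gets(1-\frac1k)p+\frac1k\nabla\psi_f(y)$.
\State $z\gets\Pi_W(x-p/\mu)$,\quad then $u\gets(1-\frac1k)u+\frac1kz$.
\EndFor
\State \Return $\mu(x-z)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:inner}
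The vector $g_{f,k}(x)$ is a $\delta_k$-subgradient of $\psi_f^\mu$ at $x$, where
\[
\delta_k=\frac{G^2}{\mu N}+k\sup_{r\ge0}\Big\{r\min\{\omega(r),2G\}-\frac{\mu k^2r^2}4\Big\}\le\frac{5G^2}{\mu k}.
\]
\end{proposition}

Until the end of Section~\ref{sec:stage}, let $n,R,k$ be powers of two with $2\le k\le n/R$. Averaging $g_{f,k}$ directly would reduce the batch size by a factor of $k$. To avoid this, put $g_{f,1}=0$ and
\begin{equation}\label{eq:batch}
\mathrm{Batch}(x)=\sum_{j\in\{2,4,\dots,k\}}\ \avg_{f\in S_j}\big(g_{f,j}(x)-g_{f,j/2}(x)\big),
\end{equation}
where $S_j$ contains $n/(Rj)$ fresh samples from each worker.

\begin{proposition}\label{prop:batch}
$\mathrm{Batch}(x)$ has mean $\E[g_{f,k}(x)]$ and variance at most $60G^2R\log_2(k)/N$. It takes one round, $O(1)$ space and $O((n/R)\log^2(2N))$ time.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:smooth}.

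\section{Smoothed SVRG with Online Learning}\label{sec:stage}
As in \cite{cb}, the serial work may use any constant-space online learner $\A$ whose outputs $y_t$, in response to arbitrary vectors $q_t$, satisfy
\begin{equation}\label{eq:regret}
\sum_t\ip{q_t}{y_t-\x}\le\kappa D\sqrt{\textstyle\sum_t\|q_t\|^2}.
\end{equation}
We treat $\kappa$ as a constant; AdaGrad with a scalar step size \cite{adagrad} has $\kappa=\sqrt2$. Algorithm~\ref{alg:stage} uses $\A$ to improve one anchor. The smoothed gradients in it are always defined by the input anchor $v$.

\begin{algorithm}[H]
\caption{$\mathrm{Stage}(v,k,\epsilon)$}\label{alg:stage}
\begin{algorithmic}[1]
\State Set $b=n/(Rk)$, $\mu=32\epsilon R^2b/D^2$, $\alpha=\mu/b$, $\beta=18\mu$, $a_s=2s+1$, $A_s=(s+1)^2$.
\State Start a new copy of $\A$, and set $v_0=c_0=v$.
\State $\hat g\gets$ the average of $\nabla f(v)$ over $N$ fresh samples. \Comment{in parallel}
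\For{$s=1,\dots,R$}
\State $h_s\gets\hat g+\mathrm{Batch}(v_{s-1})$. \Comment{in parallel}
\For{$t=(s-1)b+1,\dots,sb$}
\State Receive $y_t$ from $\A$, and set $z_t\gets\Pi_W\big((\alpha c_{s-1}+\beta y_t-a_sh_s)/(\alpha+\beta)\big)$.
\State $x_t\gets(A_{s-1}v_{s-1}+a_sz_t)/A_s$.
\State Draw a fresh $f$, and set $e_t\gets a_s\big(g_{f,k}(x_t)-g_{f,k}(v_{s-1})\big)$.
\State Send $q_t=e_t+\beta(y_t-z_t)$ to $\A$.
\EndFor
\State Let $v_s$ and $c_s$ be the averages of $x_t$ and $z_t$ over this epoch.
\EndFor
\State \Return $v_R$.
\end{algorithmic}
\end{algorithm}

The pull toward $c_{s-1}$ limits how far an epoch can move in response to the error in $h_s$. This lets the batch errors of different epochs cancel.

\begin{theorem}\label{thm:stage}
There is a constant $C$, depending only on $\kappa$, such that if
\[
\epsilon\ge\epsilon_\star(k):=\max\Big\{\err_1(k),\ \err_2(k),\ GD\sqrt{\log_2(2N)/N}\Big\},
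\]
then $\mathrm{Stage}(v,k,\epsilon)$ returns a point with $\E[\Delta(v_R)]\le\frac{13}{28}\Delta(v)+C\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:stage}.

\section{Statistical and Computational Complexity}\label{sec:complexity}
It remains to choose $k$ and $\epsilon$ without knowing $\omega$ or $G$. We try logarithmically many values of each. Given $n,R,Q$, compute $K=\min\{Q,n/R\}$. Then replace $R$ and $n$ by the powers of two in $[R,2R)$ and $[4n,8n)$. This changes $N$, $\err_1$ and $\err_2$ by constant factors, and ensures $2K\le n/R$. The complete algorithm is as follows.
\begin{enumerate}
\item Take any $w_0\in W$. Average $N$ gradients at $w_0$ to get $\hat g_0$, and set $\epsilon_i=2^{-i}D\|\hat g_0\|$. If $\hat g_0=0$, return $w_0$.
\item For each power of two $k\in[2,2K]$, set $w_{k,0}=w_0$ and $w_{k,i}=\mathrm{Stage}(w_{k,i-1},k,\epsilon_i)$ for $i=1,\dots,\lceil\log_2N\rceil$.
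\item Score each candidate $w=w_{k,i}$, $i\ge0$, when it is produced. The score is the average of $\ip{\nabla f(w_0+U(w-w_0))}{w-w_0}$ over $N$ fresh pairs $(f,U)$, with $U$ uniform on $[0,1]$. Keep the candidate with the lowest score, and return it as $\hat w$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $1\le R\le n$. For every modulus $\omega$ and every $G$, this algorithm achieves
\[
\E[\Delta(\hat w)]=O\left(GD\sqrt{\frac{\log(2N)}N}+\err\right)
\]
in $O(n\log^4(2N))$ time, $O(1)$ space and $O(R\log^2(2N))$ rounds. Each sample is queried $O(K\log(2N))$ times.
\end{theorem}
\begin{proof}
Some $k$ in step 2 is within a factor of two of the minimizer in \eqref{eq:rate}. For this $k$, the number $\epsilon_\star=\epsilon_\star(k)$ is of the order of the claimed bound. Condition on $\hat g_0$, and let $i\le\lceil\log_2N\rceil$ be the last index with $\epsilon_i\ge\epsilon_\star$, or $i=0$ if there is none. Since $\epsilon_0\le GD$, we have $\epsilon_i\le2\epsilon_\star$. Theorem~\ref{thm:stage} applies to the first $i$ stages, so
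\[
\E[\Delta(w_{k,i})\mid\hat g_0]\le2^{-i}\Delta(w_0)+C\epsilon_i\sum_{j\ge0}\big(\tfrac{13}{14}\big)^j
\le(1+14C)\epsilon_i+D\|\hat g_0-\nabla F(w_0)\|.
\]
Here we used $\Delta(w_0)\le D\|\nabla F(w_0)\|$. The last term has expectation at most $GD/\sqrt N$.

Given the candidates, the score of $w$ averages $N$ independent variables in $[-GD,GD]$ with mean $F(w)-F(w_0)$. There are $J=O(\log^2(2N))$ candidates. By Hoeffding's lemma the largest scoring error has expectation at most $GD\sqrt{2\ln(2J)/N}$, and selection loses at most twice that. Finally, a stage and its score take $R+2$ rounds and $O(n\log^2(2N))$ time, and every sample is discarded before the next one is drawn.
\end{proof}

For $\omega(t)=Lt$ and $R=Q=1$ we have $\err=2LD^2/n$, which is $O(1/\sqrt N)$ when $m\le\sqrt N$. This recovers the guarantee of \cite[Theorem 2]{cb}, although with larger hidden logarithms.

The next theorem applies to all randomized algorithms. They may know $\omega$ and $G$, share all samples among the machines, and use unlimited space and message length.

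\begin{theorem}\label{thm:lower}
Let $1\le R\le n$ and $\omega(D)\le2G$. There is a domain $W$ of diameter at most $D$, in some finite dimension, with the following property. For every algorithm that uses time $n$, at most $R$ rounds and at most $Q$ queries per sample, some distribution satisfying the assumptions of Section~\ref{sec:setup} forces
\[
\E[\Delta(\hat w)]\ge c\left(\frac{GD}{\sqrt N}+\frac{\err}{\log^2(2N)}\right).
\]
Here $c>0$ is an absolute constant. If $Q\ge n/R$, then $W$ can be taken to be a ball, and $\log^2(2N)$ can be replaced by $\log^2(2R)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hypothesis $\omega(D)\le2G$ is a normalization, since gradients on $W$ never differ by more than $2G$. Together, the two theorems give the price of a linear speedup.

\begin{corollary}\label{cor}
Fix $\nu\in(0,1]$ and $L,G,D>0$, and let $\omega(t)=Lt^\nu$. A linear speedup is possible if and only if $m=\tilde O(N^{3\nu/(1+3\nu)})$. In that range the number of rounds that is necessary and sufficient is
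\[
\tilde\Theta\Big(1+(m/n^\nu)^{\frac{1+3\nu}{4\nu(1+\nu)}}\Big).
\]
For algorithms that query each sample $\tilde O(1)$ times, it is $\tilde\Theta\big(1+(m/n^\nu)^{1/(2\nu)}\big)$.
\end{corollary}
\begin{proof}
We have $\err_1(k)\asymp(k/(nR))^{(1+\nu)/2}$ and $\err_2(k)\asymp n^{-(1+\nu)/2}(kR)^{-\nu}$. They balance at $k=R^{(1-\nu)/(1+3\nu)}$. Truncating this value at $K$ gives \eqref{eq:holder}. Thus $\err=\tilde O(1/\sqrt N)$ exactly when each of the three terms in parentheses in \eqref{eq:holder} is $\tilde O(\sqrt{n^\nu/m})$. The third term gives $m=\tilde O(n^{3\nu})$, and the other two give the round counts. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, decreasing $L$ by a constant factor in the latter if needed.
\end{proof}

For example, take $\nu=1/3$. Then polylogarithmically many rounds support $N^{1/4}$ machines. With $\sqrt N$ machines the optimum is $\tilde\Theta(N^{3/8})$ rounds, while two-point methods need $\tilde\Omega(\sqrt N)$.

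For $L$-smooth, $G$-Lipschitz losses and $Q=\infty$, substituting $\omega(t)=\min\{Lt,2G\}$ into \eqref{eq:rate} gives
\[
\err\asymp\min\left\{\frac{GD}{\sqrt n},\ \frac{LD^2}{nR},\ \Big(\frac{LG^2D^4}{n^2R^2}\Big)^{1/3}+\frac{LD^2}{n^2}\right\}.
\]
This is the class studied in \cite{graph}. The H\"older rate does not follow from this special case. For $R\le\sqrt n$, maximizing it over the moduli $\min\{t_0^{\nu-1}t,t_0^\nu\}\le t^\nu$ gives only $n^{-(1+\nu)/2}R^{-\min\{(1+\nu)/2,\,2\nu\}}$. So when $0<\nu<1$, the H\"older class is harder, by a power of $R$, than each of these smooth subclasses. This is why our lower bound needs two scales.

\section{Conclusion}
We have determined, up to logarithms, how time, rounds and queries per sample trade off for every modulus of smoothness. The optimal trade-off needs neither stored data nor knowledge of the modulus. We have not optimized the logarithms, and in particular our upper bound says nothing about a constant number of rounds. The lower bounds concern first-order queries in high dimension.

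\appendix
\bigskip
\noindent Appendices~\ref{app:var}--\ref{app:stage} complete the analysis of the algorithm, and Appendix~\ref{app:lower} proves the lower bound.

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
Write $B=B_f(x,y)$, $g=\nabla f(x)-\nabla f(y)$ and $L=\omega(t)/t$. The function $B_f(\cdot,y)$ is nonnegative, satisfies \eqref{eq:modulus}, and has gradient $g$ at $x$. Moving a distance $s$ from $x$ against $g$ shows that $0\le B-s\|g\|+s\omega(s)$. Take $s=\sqrt{t^2+B/L}$. Then $\omega(s)\le Ls$ and $B\le Ls^2$, so $\|g\|\le2Ls$. Squaring gives the claim.\qed

\section{Proofs from Section~\ref{sec:smooth}}\label{app:smooth}
\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Write $\psi=\psi_f$, $\theta=1/k$ and $\chi(w)=\frac\mu2\|w-x\|^2$. Let $l_y$ be the tangent plane of $\psi$ at $y$. Define an affine minorant $l$ of $\psi$ by starting from $l_x$ and updating $l^+=(1-\theta)l+\theta l_y$ in each iteration. The slope of $l$ is $p$, so $z$ minimizes $l+\chi$ on $W$. Consider the gap
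\[
\Gamma=(\psi+\chi)(u)-(l+\chi)(z).
\]
Initially $\Gamma\le\|\nabla\psi(x)\|^2/(2\mu)\le2G^2/\mu$. Strong convexity gives
\[
(l^++\chi)(z^+)\ge(1-\theta)\Big[(l+\chi)(z)+\frac\mu2\|z^+-z\|^2\Big]+\theta(l_y+\chi)(z^+).
\]
Since $\psi=l_y+B_f(\cdot,y)$, and $l_y+\chi$ is convex and at most $\psi+\chi$,
\[
(\psi+\chi)(u^+)\le(1-\theta)(\psi+\chi)(u)+\theta(l_y+\chi)(z^+)+B_f(u^+,y).
\]
Put $r=\|u^+-y\|=\theta\|z^+-z\|$. Both $u^+$ and $y$ lie in $W$, so $B_f(u^+,y)\le r\min\{\omega(r),2G\}$. Subtracting the two displays and using $\theta\le1/2$,
\[
\Gamma^+\le(1-\theta)\Gamma+r\min\{\omega(r),2G\}-\mu k^2r^2/4.
\]
After $\lceil k\ln(2N)\rceil$ iterations, therefore, $\Gamma\le\delta_k$.

The function $l^\mu(w)=\min_{y\in W}\{l(y)+\frac\mu2\|y-w\|^2\}$ is a convex minorant of $\psi^\mu$. Its gradient at $x$ is $\mu(x-z)$, and $l^\mu(x)=(l+\chi)(z)\ge\psi^\mu(x)-\Gamma$. Its tangent plane at $x$ proves the first claim. The bound on $\delta_k$ follows from $2Gr-\mu k^2r^2/4\le4G^2/(\mu k^2)$ and $k\le N$.
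\end{proof}

A nonnegative $\mu$-smooth function $\varphi$ on $\R^d$ satisfies $\|\nabla\varphi\|^2\le2\mu\varphi$. Hence any $\delta$-subgradient $g$ of $\psi_f^\mu$ at $x$ satisfies, for all $w$,
\begin{equation}\label{eq:inexact}
\|\nabla\psi^\mu_f(w)-g\|^2\le2\mu\big(\psi_f^\mu(w)-\psi_f^\mu(x)-\ip g{w-x}+\delta\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
The expectation of \eqref{eq:batch} telescopes. By \eqref{eq:inexact} with $w=x$, we have $\|g_{f,j}(x)-\nabla\psi_f^\mu(x)\|^2\le10G^2/j$ for $j\ge2$. Thus $\|g_{f,j}(x)-g_{f,j/2}(x)\|^2\le60G^2/j$ for $j\ge4$. The same bound holds for $j=2$, because $\|g_{f,2}(x)\|\le\|p\|\le2G$. Since $|S_j|=N/(Rj)$, each of the $\log_2k$ independent terms in \eqref{eq:batch} has variance at most $60G^2R/N$. Each term costs a worker $O((n/R)\log(2N))$ queries and can be accumulated as a running sum.
\end{proof}

\section{Proof of Theorem~\ref{thm:stage}}\label{app:stage}
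\paragraph{Accuracy of the smoothed gradients.}
Let $t_2=D/(kR\sqrt n)$. From $\epsilon\ge\err_2(k)$ and $n=Rbk$ we get
\[
t_2\omega(t_2)\le\frac{\epsilon}{kR},\qquad \frac{\omega(t_2)}{t_2}\le\frac{\epsilon nkR}{D^2}=\frac{\mu k^2}{32}.
\]
So the expression under the supremum in Proposition~\ref{prop:inner} is at most $\epsilon/(kR)$ for $r\le t_2$, and is negative for $r\ge t_2$. Also $G^2/(\mu N)\le\epsilon^2/(\mu D^2)\le\epsilon/R$. Thus $\delta_k\le\delta:=2\epsilon/R$.

Condition on $\hat g$, and define
\begin{gather*}
\tilde F(w)=\ip{\hat g}w+\E[\psi_f^\mu(w)],\qquad \tilde\Delta(w)=\tilde F(w)-\tilde F(\x),\qquad \bar g(x)=\hat g+\E[g_{f,k}(x)],\\
\tilde B(w,x)=\tilde F(w)-\tilde F(x)-\ip{\bar g(x)}{w-x}+\delta\ \ge0.
\end{gather*}
Comparing both $g_{f,k}(x)$ and $g_{f,k}(w)$ with $\nabla\psi_f^\mu(w)$ through \eqref{eq:inexact} gives
\begin{equation}\label{eq:diff}
\E\|g_{f,k}(x)-g_{f,k}(w)\|^2\le4\mu\big(\tilde B(w,x)+\delta\big).
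\end{equation}

\paragraph{The online learner.}
Let $t$ belong to epoch $s$. The optimality condition for the projection $z_t$ gives
\begin{align*}
\ip{a_sh_s+e_t+\alpha(z_t-c_{s-1})}{z_t-\x}&\le\ip{q_t}{z_t-\x}
=\ip{q_t}{y_t-\x}-\tfrac1\beta\ip{q_t}{q_t-e_t}\\
&\le\ip{q_t}{y_t-\x}+\tfrac1{2\beta}\big(\|e_t\|^2-\|q_t\|^2\big).
\end{align*}
The right side of \eqref{eq:regret} is at most $\beta\kappa^2D^2/2+\sum_t\|q_t\|^2/(2\beta)$. Hence
\begin{equation}\label{eq:sum}
\sum_t\ip{a_sh_s+e_t+\alpha(z_t-c_{s-1})}{z_t-\x}\le9\kappa^2\mu D^2+\sum_t\frac{\|e_t\|^2}{36\mu}.
\end{equation}

\paragraph{Momentum.}
Let $\xi_s=h_s-\bar g(v_{s-1})$ and $\tilde B_t=\tilde B(v_{s-1},x_t)$. Given everything before the sample of step $t$, the mean of $a_sh_s+e_t$ is $a_s(\bar g(x_t)+\xi_s)$. By \eqref{eq:diff} and $a_s^2\le9A_{s-1}$, the mean of $\|e_t\|^2/(36\mu)$ is at most $A_{s-1}(\tilde B_t+\delta)$. The identity $a_s(z_t-\x)=A_{s-1}(x_t-v_{s-1})+a_s(x_t-\x)$, together with $\tilde B(\x,x_t)\ge0$, gives
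\[
a_s\ip{\bar g(x_t)}{z_t-\x}\ge A_s\tilde\Delta(x_t)-A_{s-1}\tilde\Delta(v_{s-1})+A_{s-1}\tilde B_t-A_s\delta.
\]
So the terms in $\tilde B_t$ cancel in the expectation of \eqref{eq:sum}. By convexity, the average of $\tilde\Delta(x_t)$ over the epoch is at least $\tilde\Delta(v_s)$.

\paragraph{Batch errors.}
The remaining expression $\ip{a_s\xi_s+\alpha(z_t-c_{s-1})}{z_t-\x}$ is convex in $z_t$. Its average over the epoch is therefore at least
\begin{align*}
&a_s\ip{\xi_s}{c_s-\x}+\frac\alpha2\big(\|c_s-c_{s-1}\|^2+\|c_s-\x\|^2-\|c_{s-1}-\x\|^2\big)\\
&\qquad\ge a_s\ip{\xi_s}{c_{s-1}-\x}-\frac{a_s^2\|\xi_s\|^2}{2\alpha}+\frac\alpha2\big(\|c_s-\x\|^2-\|c_{s-1}-\x\|^2\big).
\end{align*}
By Proposition~\ref{prop:batch}, the first term on the last line has mean zero and $\E\|\xi_s\|^2\le60\epsilon^2R/D^2$. Divide \eqref{eq:sum} by $b$, take expectations and telescope:
\[
A_R\,\E[\tilde\Delta(v_R)]\le\tilde\Delta(v)+\frac{9\kappa^2\mu D^2}b+\frac{\alpha D^2}2+\frac{30\epsilon^2R}{\alpha D^2}\sum_{s=1}^Ra_s^2+2\delta\sum_{s=1}^RA_s.
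\]
We have $\alpha=\mu/b=32\epsilon R^2/D^2$, $\sum_sa_s^2\le9R^3$ and $\sum_sA_s\le RA_R$. Therefore
\begin{equation}\label{eq:surrogate}
\E[\tilde\Delta(v_R)]\le\tilde\Delta(v)/A_R+(288\kappa^2+29)\epsilon.
\end{equation}

\paragraph{Returning to $F$.}
Let $\xi_0=\hat g-\nabla F(v)$. For $w\in W$,
\[
\tilde\Delta(w)=\Delta(w)+\ip{\xi_0}{w-\x}-\rho(w)+\rho(\x).
\]
Since $\epsilon\ge\err_1(k)$, Proposition~\ref{prop:bias} applies with $t=D/(R\sqrt b)$. It gives
\[
\tilde\Delta(v)\le\tfrac98\Delta(v)+\tfrac\epsilon4+D\|\xi_0\|,\qquad
\tilde\Delta(v_R)\ge\tfrac78\Delta(v_R)-\tfrac18\Delta(v)-\tfrac\epsilon4-D\|\xi_0\|.
\]
Insert these in \eqref{eq:surrogate}, use $A_R\ge4$, and average over $\hat g$, for which $D\,\E\|\xi_0\|\le\epsilon$. The result is $\frac78\E[\Delta(v_R)]\le\frac{13}{32}\Delta(v)+(288\kappa^2+31)\epsilon$.\qed

\section{Lower Bounds}\label{app:lower}
Rescale so that $D=4$. The domain is the ball of radius $2$ about the origin, except in one case where it is the nonnegative part of that ball. We may assume that the algorithm respects its budgets whatever replies it receives.

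\subsection{Hidden variables}
Each construction uses finitely many \emph{variables}, divided into at most two groups. A variable $e$ has a weight $\pi_e>0$, and the weights in each group sum to $1$. It owns a block of $M$ coordinates, in which a secret index $i_e$ is drawn uniformly and independently. Its value at $w$ is $w[i_e]/\sqrt{\pi_e}$. Let $w^\circ$ be the point at which all variables equal $1$ and all other coordinates vanish. It has norm at most $\sqrt2$ and lies in $W$. Write $w_p$ for the blocks of group $p$.

A sample is described by a convex, piecewise linear function $\phi$ of the variables, with $\phi(w^\circ)\le0$, whose subgradients have norm at most $G_p$ in $w_p$. Given $\sigma_p\in(0,1/4]$ and $G_p\ge1$, set
\[
t_p=\frac{\sigma_p}{G_p},\qquad \lambda=\frac14\min_p\frac{\omega(t_p)}{G_p},\qquad
\hat\phi(w)=\min_{w'\in\R^d}\Big\{\phi(w')+\sum_p\frac{G_p}{2t_p}\|w_p'-w_p\|^2\Big\}.
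\]
The sample itself is $f=\lambda\hat\phi$. We call the minimizer $w'$ the \emph{prox point} of $\phi$ at $w$.

\begin{lemma}\label{lem:envelope}
\emph{(a)} $f$ is convex, $G$-Lipschitz and satisfies \eqref{eq:modulus}, and $\phi-\frac14\le\hat\phi\le\phi$.

\emph{(b)} $\|w'_p-w_p\|\le t_p$, and variables on which $\phi$ does not depend are unchanged at $w'$.

\emph{(c)} If $\phi^-\le\phi$ is convex and agrees with $\phi$ at the prox point of $\phi^-$ at $w$, then their envelopes have the same value and gradient at $w$.
\end{lemma}
\begin{proof}
The envelope is convex and differentiable. Its gradient has blocks $(G_p/t_p)(w_p-w_p')$ and belongs to $\partial\phi(w')$. This gives (b), and also $\|\nabla f\|\le\lambda\sum_pG_p\le\omega(D)/2\le G$. The Lipschitz bounds on $\phi$ give $0\le\phi-\hat\phi\le\sum_p\sigma_p/2\le1/4$.

Take two points at distance $r$, and let $a_p$ be the norm of the change in block $p$ of $\nabla\hat\phi$. Monotonicity of $\partial\phi$ gives $\sum_pa_p^2t_p/G_p\le r\sum_pa_p$. So the largest $a_p$ satisfies
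\[
a_p\le2G_p\min\{1,r/t_p\}\le2G_p\,\omega(r)/\omega(t_p).
\]
The change in $\nabla f$ is at most $2\lambda a_p\le\omega(r)$, which completes (a). In (c), the prox point of $\phi^-$ also minimizes the larger objective for $\phi$, with the same value.
\end{proof}

A \emph{masking rule} attaches to each machine a state that includes a set of \emph{known} variables. A worker inherits the driver's state at the start of a round. At the end of the round, the driver's set grows to include those of all workers. On a query, the rule picks a convex $\phi^-\le\phi$ with the same subgradient bounds, and enlarges the known set to contain every variable of $\phi^-$. These choices may depend on the state and the sample, but not otherwise on the secrets. The \emph{masked run} answers the query using $\phi^-$ in place of $\phi$.

Fix $\eta>0$. Call a point of $W$ \emph{quiet} for a machine if every variable unknown to that machine has a value in $[-\eta,\eta]$ there. The rule is \emph{sound} if the hypothesis of Lemma~\ref{lem:envelope}(c) holds whenever the query point is quiet, with respect to the state before the query.

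\begin{lemma}\label{lem:mask}
For a sound rule and sufficiently large $M$, with probability at least $7/8$ the true and masked runs coincide and the output is quiet for the driver.
\end{lemma}
\begin{proof}
In the masked run, everything a machine has seen can be generated by reading only the secrets of its known variables. Given that history, the other secrets are still uniform. A point of $W$ has at most $4/(\eta^2\pi_e)$ coordinates exceeding $\eta\sqrt{\pi_e}$ in absolute value. So a given query, or the output, fails to be quiet with probability at most $\sum_e4/(\eta^2\pi_eM)$. Take a union bound over the at most $(m+1)n+1$ such points. If all are quiet, the runs coincide by induction and Lemma~\ref{lem:envelope}(c).
\end{proof}

In both constructions we show that, with probability at least $3/4$, the average of $\phi(\hat w)$ over the sample distribution is at least $3/4$. On that event, Lemma~\ref{lem:envelope}(a) gives $F(\hat w)-F(w^\circ)\ge\lambda/2$. Hence some fixed choice of the secrets forces
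\begin{equation}\label{eq:lambda}
\E[\Delta(\hat w)]\ge3\lambda/8.
\end{equation}

\subsection{A tree with locks}
\begin{proposition}\label{prop:tree}
For every real $k_0\in[1,n/R]$ and every $Q$, there is a ball on which every algorithm has worst-case error at least $c\min\{\err_1(k_0),\err_2(k_0)\}/\log^2(2R)$.
\end{proposition}

There will be $b$ types of sample, and type $j$ reveals the $j$th child of a node in a $b$-ary tree. A machine that has used at most half of the types reaches at most a $2^{-h}$ fraction of the nodes $h$ layers further down, which is too few to continue. Every $h$ layers, each type is locked again by a new chain of $k$ variables. The locks enter through a single maximum, so their gradients do not add up.

\begin{proof}
Let $k=\lceil k_0\rceil$, $b=\lceil n/(Rk_0)\rceil$, $\Lambda=3R+1$, $\theta=1/(8\Lambda)$ and $\sigma=\theta/(2k)$. Let $h$ be the least positive integer with $3\sqrt{\Lambda h2^{-h}}\le\theta/4$, so that $h=O(\log(2R))$. Put $H=\Lambda h$ and $\eta=\sigma/(4H)$.

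\emph{The instance.} Group 1 has a variable $x_c$ of weight $1/(Hb^{|c|})$ for each word $c$ over $[b]$ with $1\le|c|\le H$. The root $x_\emptyset$ is the constant $1$ and counts as known. Group 2 has equally weighted variables $y_{j,\ell,i}$ for $j\in[b]$, $\ell\in[\Lambda]$, $i\in[k]$. For each \emph{level} $\ell\in[\Lambda]$, define
\[
T_{j,\ell}=\sum_{r=(\ell-1)h}^{\ell h-1}\avg_{|c|=r}\,(x_c-x_{cj}-2\eta)_+,\qquad
C_\ell=\sum_{r=(\ell-1)h}^{\ell h-1}\avg_{|c|=r}\,(x_c-\eta)_+.
\]
We call $x_c$ the \emph{input} of the corresponding hinge. Define the pieces
\begin{align*}
P_{j,\ell,i}&=\sum_{\ell'<\ell}T_{j,\ell'}+C_\ell-hy_{j,\ell,i}-\ell\theta+(k+1-i)\sigma\qquad(1\le i\le k),\\
P_{j,\ell,k+1}&=\sum_{\ell'\le\ell}T_{j,\ell'}-\ell\theta.
\end{align*}
A sample has a uniform type $j\in[b]$ and is described by $\phi_j=\max_{\ell,i}P_{j,\ell,i}$. At $w^\circ$ we have $T_{j,\ell}=0$ and $C_\ell\le h$, so $\phi_j(w^\circ)\le0$.

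Every piece uses each depth $r$ at most once. Its derivative in $x_c$, for $|c|=r$, thus has magnitude at most $b^{1-r}$ if $c$ ends in $j$, and at most $b^{-r}$ otherwise. The squared norm of a subgradient in $w_1$ is therefore at most
\[
\sum_{r=1}^HHb^r\big(b^{r-1}b^{2-2r}+b^rb^{-2r}\big)\le2bH^2.
\]
Each piece contains at most one variable of group 2. So we may take
\[
G_1=H\sqrt{2b},\qquad\sigma_1=1/4,\qquad G_2=h\sqrt{b\Lambda k},\qquad\sigma_2=\sigma/2.
\]
Now $G_1=O(h\sqrt{nR/k_0})$, $G_2=O(h\sqrt n)$ and $1/\sigma=O(Rk_0)$. Since $\omega(t)/t$ is nonincreasing,
\[
\lambda\ge c\min\{\err_1(k_0),\err_2(k_0)\}/h^2.
\]

\emph{The masking rule.} A state is a level $\ell$ together with counters $n_1,\dots,n_b\in\{0,\dots,k\}$, such that $U=\{j:n_j=k\}$ has size at most $b/2$. Initially $\ell=1$ and all counters are zero. The known variables are
\begin{itemize}
\item all $y_{j,\ell',i}$ with $\ell'<\ell$, and all $y_{j,\ell,i}$ with $i\le n_j$;
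\item all $x_c$ with $|c|\le\ell h$ whose letters after position $(\ell-1)h$ belong to $U$.
\end{itemize}
On a query of type $j$, put $i=n_j+1$. Form $\phi^-$ by keeping the pieces up to $(\ell,i)$ in lexicographic order and deleting every hinge with an unknown input. The sum $T_{j,\ell}$ occurs in $\phi^-$ only if $j\in U$, and in that case $x_{cj}$ is known whenever its input $x_c$ is. So the only unknown variable in $\phi^-$ is $y_{j,\ell,i}$, which occurs when $i\le k$. After the query, set $n_j=\min\{i,k\}$. If now $|U|>b/2$, increase $\ell$ by one and reset the counters. At the end of a round, give the driver one more than the largest level of any worker, with zero counters.

\emph{Soundness.} Let $w$ be quiet, and evaluate all variables at the prox point $w'$ of $\phi^-$. By Lemma~\ref{lem:envelope}(b), $\|w_1'\|\le3$, and all unknown variables other than $y_{j,\ell,i}$ remain in $[-\eta,\eta]$. Children of unknown nodes are unknown. Hence every hinge with an unknown input vanishes, and the retained pieces have their true values.

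At depth $\ell h$, at most a $2^{-h}$ fraction of the nodes is known. By Cauchy--Schwarz,
\begin{equation}\label{eq:thin}
\avg_{|c|=\ell h}|x_c|\,\mathbf 1\{x_c\text{ known}\}\le\sqrt{H2^{-h}}\,\|w_1'\|\le\theta/4.
\end{equation}
No deeper node is known. So every piece of a level above $\ell$ is at most
\[
\sum_{\ell'\le\ell}T_{j,\ell'}+\theta/4+h\eta-(\ell+1)\theta+k\sigma\le P_{j,\ell,k+1}.
\]
This proves soundness when $i=k+1$.

If $i\le k$, then $j\notin U$, so every child $x_{cj}$ in $T_{j,\ell}$ is unknown and $T_{j,\ell}\le C_\ell$. Lemma~\ref{lem:envelope}(b) also gives $hy_{j,\ell,i}\le h\eta+\sigma/2$. Therefore, for $i<i'\le k+1$,
\[
P_{j,\ell,i'}-P_{j,\ell,i}\le2h\eta+\sigma/2-\sigma\le0.
\]
Thus $\phi^-(w')=\phi_j(w')$ in this case too.

\emph{Progress.} Consider the potential $\ell+\frac2{bk}\sum_jn_j$. A query increases it by at most $2/(bk)$, because a reset occurs only when $\sum_jn_j>bk/2$. The end of a round increases it by at most $1$ over its maximum among the workers. So the level never exceeds $1+R+2n/(bk)\le\Lambda$. In particular, the driver finally knows at most a $2^{-h}$ fraction of the leaves.

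Write $X_r=\avg_{|c|=r}x_c$. At a quiet output, the calculation in \eqref{eq:thin} gives $X_H\le\theta/4+\eta$. Hence
\[
\avg_j\phi_j(\hat w)\ge\avg_jP_{j,\Lambda,k+1}\ge\sum_{r=0}^{H-1}(X_r-X_{r+1}-2\eta)-\Lambda\theta=1-X_H-2H\eta-\tfrac18\ge\tfrac34.
\]
Lemma~\ref{lem:mask} and \eqref{eq:lambda} finish the proof.
\end{proof}

\subsection{Few queries per sample}
\begin{proposition}\label{prop:path}
If $Q<n/R$, there is a domain on which every algorithm has worst-case error at least $c\,\err_2(Q)/\log^2(2N)$. For every $Q$, there is a ball on which every algorithm has worst-case error at least $c\,\err_2(n/R)$.
\end{proposition}
The second statement is the known depth bound \cite{guzman,graph}. We include it because the same construction proves it.

\begin{proof}
Use only group 2, with equally weighted variables $y_{\ell,j}$ for $\ell\in[\Lambda]$, $j\in[b]$. A sample is a uniform path $(j_1,\dots,j_\Lambda)\in[b]^\Lambda$, described by
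\[
\phi=\max_\ell\{1-y_{\ell,j_\ell}-\ell\sigma\},\qquad\sigma=1/(8\Lambda).
\]
Take $G_2=\sqrt{b\Lambda}$, $\sigma_2=\sigma/2$ and $\eta=\sigma/4$. Initially no variable is known. On a query, the masking rule reads the path up to its first unknown variable (or to its end), keeps the pieces read, and makes that variable known. A round ends by taking the union of the known sets.

If the query is quiet, the newly known variable is at most $\eta+\sigma/2$ at the prox point. The rule is therefore sound provided that all later variables of the path are at least $-\eta$. This is true on the nonnegative part of the ball. It is also true on the whole ball when $b=1$, since all later variables are then unknown.

If no variable of level $\Lambda$ becomes known, then $\phi\ge1-\eta-1/8\ge3/4$ at a quiet output, for every path. For the second statement take $b=1$ and $\Lambda=n+1$. Each unit of time reveals at most one more level, so \eqref{eq:lambda} holds, and $\lambda\ge c\,\err_2(n/R)$.

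For the first statement, use the nonnegative part of the ball, with
\[
b=\lceil n/(RQ)\rceil,\qquad z=\lceil\log_2(16N)\rceil,\qquad\Lambda=2RQ+(R+1)Qz+1.
\]
Call a level \emph{light} for a machine if at most half of its variables are known. In the masked run, the path entries not yet read in a machine's history are independent and uniform given that history. So a query reads new entries at more than $z$ light levels with probability at most $2^{-z}$. With probability at least $7/8$, no query does so. Assume this event.

Split the run into at most $R+1$ segments. Each consists of the driver's serial work and the round that follows it, if there is one. Suppose a segment takes time $T$, and that the deepest level with a known variable is $\ell_0$ at its start. Suppose some machine reaches level $\ell_1>\ell_0$ during the segment. That machine has learned at most $T$ variables beyond level $\ell_0$. So all but $2T/b$ of the levels in $(\ell_0,\ell_1]$ have been light throughout its history. In that history, a single sample has been read through all of these levels by at most $Q$ queries. Hence $\ell_1-\ell_0\le2T/b+Qz$.

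Summing over the segments, the deepest level reached is at most $2n/b+(R+1)Qz<\Lambda$. Together with Lemma~\ref{lem:mask}, this gives \eqref{eq:lambda}. Finally $G_2=O(\sqrt{nz})$ and $1/\sigma=O(RQz)$, so $\lambda\ge c\,\err_2(Q)/z^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The function $\err_1$ is increasing, $\err_2$ is nonincreasing, and both are continuous. Since $\omega(t)/t$ is nonincreasing, $\err_1(1)\le\err_2(1)$. If $\err_1(K)\le\err_2(K)$, then $\err\le2\err_2(K)$ and Proposition~\ref{prop:path} applies. Otherwise $\err_1(k_0)=\err_2(k_0)\ge\err/2$ for some $k_0\in[1,K]$, and Proposition~\ref{prop:tree} applies. When $Q\ge n/R$, both cases use a ball and lose at most a factor $O(\log^2(2R))$.

For the remaining term, note that the algorithm inspects at most $N$ samples. It is classical \cite{ny} that, for losses $f(w)=\pm Gw$ on $[-D/2,D/2]$ with a sign of unknown bias, every estimator based on $N$ samples has worst-case error at least $cGD/\sqrt N$. These losses satisfy \eqref{eq:modulus} for every $\omega$. Use whichever of the two families gives the larger bound.\qed

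\end{document}
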